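# The Minimal Total Expected Cost of a Finite Partially Observed Markov Decision Model Can Follow Any Rapidly Computable Bounded Sequence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimal total expected cost over $n$ epochs in a Markov decision model with finitely many hidden states, actions and signals. Let $(b_n)$ be a sequence in $[0,1]$ that can be computed to within $o(1)$ in space $O(\log n)$ and time $O(n^{1-\varepsilon})$ for some $\varepsilon>0$. The indicator of the primes is an example. We construct a model with rational data in which every policy has average cost zero and the minimal total cost from a fixed initial state is $b_n+o(1)$. Along the horizons $m^r$ we obtain an exact description. The sequences in $[0,1]$ that occur up to $o(1)$, for some rational model and some $r$, are those computable to within $o(1)$ in time polynomial in $m$.

## 1. INTRODUCTION

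Let $v_n$ be the minimal total expected cost over $n$ epochs and $g$ the minimal average cost. We ask which bounded sequences can occur as $v_n-ng$ when the system is finite but its state is hidden. We shall show that every sequence in $[0,1]$ computable in time $O(n^{1-\varepsilon})$ and space $O(\log n)$ occurs, up to a term tending to zero. For instance, there is one finite model with $g=0$ in which, from a fixed initial state, $v_n$ tends to 1 along the primes and to 0 along the other integers.

For finite, fully observed models, $v_n-ng$ is asymptotically periodic; see Brown (1965), Lanery (1967) and Schweitzer and Federgruen (1977). Hordijk, Schweitzer and Tijms (1975) gave conditions for convergence with denumerably many states. A finite partially observed model is such a denumerable model, its states being the reachable posterior distributions. Our examples satisfy every condition of their convergence theorem except that the stationary policies be non-dissipative. Hence finiteness of the underlying system cannot replace that condition, even if one asks only for asymptotic almost periodicity or for convergence of Cesàro means.

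Under partial observation, Rosenberg, Solan and Vieille (2002) proved that $v_n/n$ always converges. Bounded solutions of the optimality equation were studied by Platzman (1980), Fernández-Gaucherand, Arapostathis and Marcus (1991) and Yu and Bertsekas (2008). Hardness and undecidability results are due to Papadimitriou and Tsitsiklis (1987), Madani, Hanks and Condon (2003) and Chatterjee, Lurie, Saona and Ziliotto (2024). In those results the input of a computation is encoded in the model. Here the model is fixed and the input is the horizon itself. A finite system must therefore distinguish $n$ from $n+1$ at a cost that does not vanish as $n$ grows.

We use several known devices.

- The controller writes out a computation for a finite probabilistic automaton to check, as in Condon and Lipton (1989).
- Counters are compared by the test of Freivalds (1981).
- Strings are compared through a squared difference; cf. Blondel and Canterini (2003) and the scoring rules of Azar and Micali (2012).
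- Integers are compared modulo a random prime, as in Freivalds (1977).

We add two ideas. First, the verdict of a test is charged repeatedly until another verdict replaces it. Rare verdicts then last long, and a single error has a fixed expected price. Second, the controller announces the horizon, and a descending sequence of random moduli forces the announcement to be exact.

Section 2 describes the model and the class of sequences. Section 3 gives the construction. Section 4 proves the results, including the characterization along the horizons $m^r$.

## 2. MODEL

At each epoch $t=1,2,\dots$ a system is in a state of a finite set, and an action is chosen from a finite set. Action $a$ in state $i$ has expected cost $c(i,a)$. With probability $p_{ij}(a,y)$ the system then moves to state $j$ and shows the signal $y$, which also belongs to a finite set. The controller sees neither states nor costs.

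A *policy* chooses each action as a function of the earlier signals. Randomization would not lower the minimal cost over a finite horizon. The model is *rational* if all costs and transition probabilities are rational.

A *belief* $x$ is a probability distribution on the states. Write $c(x,a)$ for the expected cost, $p(y\mid x,a)$ for the probability of signal $y$, and $x^{a,y}$ for the posterior distribution of the next state. The minimal total expected cost satisfies $v_0=0$ and (Åström (1965))

$$v_n(x)=\min_a\Big\{c(x,a)+\sum_y p(y\mid x,a)\,v_{n-1}(x^{a,y})\Big\}.\tag{1}$$

Fix an initial state $i_0$, let $x_0$ be the point mass at $i_0$, and let $I$ be the set of beliefs reachable from $x_0$. On $I$, (1) is the recursion of a fully observed model with denumerably many states. Its optimality equation is

$$g+v(x)=\min_a\Big\{c(x,a)+\sum_y p(y\mid x,a)\,v(x^{a,y})\Big\},\qquad x\in I.\tag{2}$$

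By the theorem of Hordijk, Schweitzer and Tijms (1975), $v_n-ng$ converges on $I$ under the following conditions.

- **(H1)** Equation (2) has a solution for which $v_1-v$ is bounded.
- **(H2)** Under each stationary policy attaining the minimum in (2), the positive recurrent beliefs are aperiodic.
- **(H3)** Each stationary policy is non-dissipative: the Cesàro limit of the powers of its transition matrix on $I$ is stochastic.

We next specify the sequences to be realized. By an *algorithm* we mean a multitape Turing machine that at each step receives a fair coin toss and then a bit chosen by a controller. The controller sees all tosses made so far. The machine halts with output 0 or 1. Its *value* on an input is the least probability of output 1 that the controller can achieve.

**Assumption 1.** The sequence $(b_n)$ lies in $[0,1]$. There are an $\varepsilon\in(0,1)$ and an algorithm that, on input $n$ in binary, always uses space $O(\log n)$ and time $O(n^{1-\varepsilon})$, and has value $b_n+o(1)$.

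The assumption holds if an ordinary Turing machine computes a binary fraction $b_n+o(1)$ within these bounds, since that fraction can be compared with random bits. The controller's bits are needed only for theorem 3. Examples are:

- the indicator of the primes, by trial division;
- $(1+\mu(n))/2$, where $\mu$ is the Möbius function;
- the fractional part of $n\sqrt2$;
- the parity of $\lfloor\log_2n\rfloor$.

The restriction to $[0,1]$ is only a normalization, since costs can be rescaled and a constant can be charged at the first epoch.

We shall prove that under assumption 1 there is a rational model that satisfies (H1) and (H2) and has $v_n(x_0)=b_n+o(1)$.

## 3. A MODEL THAT VERIFIES ITS HORIZON

Fix an algorithm as in assumption 1. Choose an even integer $h\ge8$ with $\varepsilon(h+1)>7$, and put

$$\theta=2^{-(h-2)/2},\qquad L_k=\sum_{j=k_0}^k j\,2^{hj},\qquad L_{k_0-1}=0 .$$

The integer $k_0\ge4$ depends only on $h$. We take it so large that

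$$\sum_{k\ge k_0}\frac{h+4}{k^2}\le\frac1{10},\qquad \sum_{k\ge k_0}2^{h+3-k}\le\frac1{10},\qquad L_{k+1}\le2^{(h+1)k}\quad(k\ge k_0).\tag{3}$$

Further lower bounds on $k_0$, again depending only on $h$, appear below. We first describe a machine with growing memory, and then a finite model that checks its runs.

### 3.1. The machine

A *configuration of size $k$* has a control state from a fixed finite set and a fixed number of counters with values in $\{0,\dots,k\}$. Counter 0 holds $k$. During an initial part of the run there is also a tape of $k$ cells, each holding a fixed number of bits.

A counter with value $u$ is written as $1^u0^{k-u}$. Apart from its control state, a configuration thus consists of a fixed number of bit strings of length $k$, called *tracks*.

A step may use one coin toss and one bit chosen by the controller. We use only steps that a finite automaton can check by reading the old and new tracks in parallel. Such a step may combine any fixed number of the following operations:

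- comparing or copying counters, changing them by one, or setting them to $0$ or $k-1$;
- performing one step of a Turing machine whose head positions are marked on the tape;
- adding one to a number written on the tape.

A step of size $k$ will take $k$ epochs. Certain steps are declared *slow* and take $k+1$ epochs.

A run consists of *stages* of sizes $K,K-1,\dots,k_0$, where the controller chooses $K$. Each stage is a *preparation* followed by a *wait*, and has a *nominal* number of steps $J_k$.

During the preparation of size $k$, the machine uses $3\lceil\log_2k\rceil$ fresh tosses to draw a prime $P_k$ uniformly from the first $2^{3\lceil\log_2k\rceil}$ primes. Each prime has probability at most $k^{-3}$. By Chebyshev's estimate we may suppose that $P_k<k^4$ for $k\ge k_0$.

If the preparation lasts $T$ steps, the machine also computes the number $\rho\in\{1,\dots,P_k\}$ with

$$\rho\equiv J_k-T\pmod{P_k}.$$

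It leaves $P_k$ and $\rho$ in counters, as digits in base $k$.

*The first preparation.* The run starts with a number $N$ on the tape. This is the horizon *claimed* by the controller. The machine rejects unless $L_K<N\le L_{K+1}$. It defines $J_K$ and $s$ by

$$N-1-L_{K-1}=KJ_K+s,\qquad 0\le s<K .\tag{4}$$

Then $2^{hK}\le J_K\le2^{hK+h+2}$. The machine makes exactly $s$ slow steps, and these are the only slow steps of the run. It runs the given algorithm on input $N$ and orders a charge of 1 if the output is 1. It also finds $P_K$ and $\rho$.

This preparation lasts exactly $T=2^{(h-6)K}$ steps. The steps are counted on separate tape tracks, and the machine marks time once its work is done. It rejects if the work is unfinished after $T$ steps.

By (3), $N\le2^{(h+1)K}$. The work therefore needs $O(K)$ bits, which fit into $K$ cells of a large enough alphabet. It needs $O(2^{(1-\varepsilon)(h+1)K})$ steps, and $(1-\varepsilon)(h+1)<h-6$. So it is always finished in time when $K$ is large. The tape is not used after this preparation.

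*The later preparations.* For $k<K$ put $J_k=2^{hk}$. Drawing $P_k$ and computing $\rho$ take $O(\log k)$ bits of memory and time polynomial in $k$.

Such a computation can be done in polynomial time with a fixed number of counters bounded by $k$; cf. Fischer, Meyer and Rosenberg (1968). Each counter stores $\lfloor\log_2k\rfloor$ bits, which are reached by doubling and halving.

We let this preparation last exactly $T=k^d$ steps, counted by $d$ further counters. Here $d$ depends only on $h$. We take $k_0$ so large that the work is always finished and $k^d<2^{hk}$.

*The wait.* If $\rho>1$, a step lowers $\rho$ by one. If $\rho=1$, the controller chooses between a step that sets $\rho=P_k$ and the *closing step* of the stage. The closing step lowers counter 0 by one and clears the other counters. No other step changes counter 0.

The possible total numbers of steps $J_k'$ in the stage are therefore exactly the integers with

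$$J_k'>T,\qquad J_k'\equiv J_k\pmod{P_k}.\tag{5}$$

In particular, the controller can always choose $J_k'=J_k$. If he does so in every stage, the run takes exactly $N-1$ epochs, by (4).

### 3.2. The finite model

There are two signals. They are independent fair coin tosses, whatever the states and actions. A step of the machine uses the last signal shown before that step begins. The first step uses no toss.

There are three special states. The state $\dagger$ is absorbing and has cost zero. The state $f_1$ has cost $-2$ and leads to $f_2$. The state $f_2$ has cost $2$ and leads to $\dagger$. Reaching $f_1$ is thus profitable only at the last epoch.

The other states record a deterministic automaton and the random devices described below. The initial state $i_0$ is never revisited.

*The automaton.* The actions are "quit", "idle" and a finite set of letters. The controller presents a step of size $k$ as a *block* of $k$ letters, one per epoch. The $t$-th letter carries the $t$-th bits of all old and new tracks. Each letter also carries the controller's bit for that step, and the last letter carries an end marker. Unused tracks and bits must be zero, so each step has exactly one presentation.

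The automaton remembers the control state and the toss. It checks that:

- each block has length at least $k_0$;
- the counter tracks have the prescribed form, and the old track of counter 0 consists of ones;
- the new tracks follow from the old ones by a step of the machine;
- the old tracks of the first block form an initial configuration with some claim $N$;
- "idle" is played once after each slow step and nowhere else.

A failed check, a rejection by the machine or the action "quit" sends the system to $\dagger$ at no cost. After a closing block of length $k_0$ the system goes to $f_1$.

The automaton cannot compare the new tracks of a block with the old tracks of the next block. There is a *counter mismatch* if the two values of some counter differ. There is a *tape mismatch* if both blocks belong to the first preparation and the two versions of some tape track differ. Even when there are mismatches, we use the closing blocks to divide the blocks into stages.

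All the following devices use independent hidden randomness.

*Counter tests.* One test is made for each counter and each pair of consecutive blocks. It chooses $\sigma=1,0,-1$ with probabilities $\frac14,\frac12,\frac14$.

The test survives each letter of the first block with probability $\theta^{1+\sigma\xi}$, where $\xi$ is the bit on the new track of that counter. It survives each letter of the second block with probability $\theta^{1-\sigma\xi}$, where $\xi$ is now the bit on the old track. If it survives both blocks, it gives the *verdict* $+1$ when $\sigma\ne0$ and $-1$ when $\sigma=0$.

Let the block lengths be $k,k'$, and let $\Delta$ be the first counter value minus the second. Given $\sigma$, the test survives with probability $\theta^{k+k'+\sigma\Delta}$. Counting no verdict as zero, the mean verdict is

$$\nu=\tfrac14\,\theta^{k+k'}\big(\theta^{\Delta}+\theta^{-\Delta}-2\big)\ge0 .\tag{6}$$

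If $\Delta=0$, a verdict is given with probability $\theta^{k+k'}$. Each counter has a *register*, initially zero, which holds the **latest** verdict of its tests.

*Tape tests.* To sample a bit string $w$, read it from the left and stop at each position with probability $\frac12$. The sample is a hit if it stops at a 1. This has probability $\psi(w)=\sum_tw_t2^{-t}$.

One test is made for each tape track and each pair of consecutive blocks in the first preparation. Let $w$ be the new track of the first block and $w'$ the old track of the second. With probabilities $\frac14,\frac12,\frac14$, the test takes two samples of $w$, one of each string, or two of $w'$. Independently, it survives each letter of the first block with probability $2^{-(h-5)}$.

If it survives and both samples are hits, its verdict is $+1,-1,+1$ in the three respective cases. For a first block of length $k$, a verdict has probability at most $2^{-(h-5)k}$, and the mean verdict is

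$$\nu=\tfrac14\,2^{-(h-5)k}\big(\psi(w)-\psi(w')\big)^2\ge0 .\tag{7}$$

Each tape track has a register, initially zero, which holds the **first** verdict of its tests.

*Trials.* Two trials run during each block. The first survives each letter with probability $2^{-(h+1)}$. If it survives the whole block, the system goes to $\dagger$.

The second survives each letter with probability $2^{-(h-1)}$. At the end of a stage the system goes to $\dagger$, unless the second trial has survived at least one block of that stage. These moves to $\dagger$ take precedence over all other moves.

*Costs.* At the end of each accepted block, the registers are updated. Then, before the trials take effect, the sum of the registers is charged, multiplied by

$$C=16\,\theta^{-2k_0-1}.$$

A charge ordered by the machine is added at the same moment. Apart from those in $f_1$ and $f_2$, there are no other costs.

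At most two tests per track are in progress at any time, and each needs finitely many states. We have therefore defined a finite rational model.

## 4. THE MINIMAL TOTAL COST FOR LONG HORIZONS

Fix a horizon $n$. A *play* is a sequence of actions and signals for these $n$ epochs. The signals are independent of the hidden randomness. Given a play, the behaviour of the automaton is therefore fixed, and the tests and trials remain independent. For the analysis we let the automaton and the tests continue after a trial has sent the system to $\dagger$.

Suppose a register has mean $z$, and its next test gives a verdict with probability $\gamma$ and has mean verdict $\nu$. For a counter register, the new mean is

$$(1-\gamma)z+\nu.\tag{8}$$

For a tape register, the mean increases by $\nu$ times the probability that no verdict has yet been given. By (6) and (7), all registers have nonnegative means in every play. If there is no mismatch, all these means are zero.

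Call a play *successful* if the automaton accepts a closing block of length $k_0$ at epoch $n-1$. In that case let $\pi$ be the probability, given the play, that the trials do not send the system to $\dagger$. Let $\Sigma$ be the sum of the register means over all registers and all block ends. The expected total cost $W$, given the play, satisfies

$$W\ge0\ \text{ if the play is not successful},\qquad W\ge\pi(C\Sigma-2)\ \text{ if it is}.\tag{9}$$

Indeed, in a successful play each block end is reached with probability at least $\pi$, independently of the registers. In any other play, a visit to $f_1$ is cancelled by the following visit to $f_2$.

A successful play is *honest* if it has no mismatch, claims $N=n$, and has the nominal number of steps in every stage. We take $n$ so large that the first preparation with claim $n$ is always finished in time. Any initial segment of an honest play can then be continued honestly, whatever the later signals. The only freedom in such a play lies in the bits supplied to the given algorithm and in the irrelevant action at epoch $n$.

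**Lemma 1.** (a) *Suppose a successful play has $\pi>1/10$. If one of its stages consists of $J$ blocks, all of length $k$, then*

$$2^{(h-2)k}<J<2^{(h+2)k}.$$

(b) *In an honest play, $\pi$ equals a number $\pi_n\ge9/10$ depending only on $n$ and $h$. As $n\to\infty$, $\pi_n$ tends to a computable real number $\pi_\infty$ depending only on $h$.*

*Proof.* The probability of passing such a stage is

$$Q(k,J)=\big(1-2^{-(h+1)k}\big)^J\Big[1-\big(1-2^{-(h-1)k}\big)^J\Big].$$

It is at most $2^{-k}$ if $J\le2^{(h-2)k}$, and at most $\exp(-2^k)$ if $J\ge2^{(h+2)k}$. Since $k\ge4$, this proves (a).

If $2^{hk}\le J\le2^{hk+h+2}$, then

$$Q(k,J)\ge1-2^{h+2-k}-\exp(-2^k)\ge1-2^{h+3-k}.\tag{10}$$

In an honest play, $K$ and $J_K$ are determined by $n$, and

$$\pi=Q(K,J_K)\prod_{k_0\le k<K}Q(k,2^{hk}).$$

By (3) and (10), this is at least $9/10$. It tends to $\pi_\infty=\prod_{k\ge k_0}Q(k,2^{hk})$. The factors are rational, and (10) gives an explicit bound for the tail of the product. So $\pi_\infty$ is computable. ∎

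The next lemma shows that a single mismatch costs as much as the final reward is worth.

**Lemma 2.** *If a successful play has a mismatch and $\pi>1/10$, then $W\ge0$.*

*Proof.* By (9), it suffices to show that $C\Sigma\ge2$.

Suppose first that there is a counter mismatch. Consider the **last** pair of consecutive blocks with such a mismatch, and let their lengths be $k,k'$. We claim that one of the tests on this pair has

$$\nu\ge\tfrac18\,\theta^{2k'+1}.\tag{11}$$

Since $\theta\le1/4$, (6) gives $\nu\ge\frac18\theta^{k+k'-|\Delta|}$ whenever $\Delta\ne0$. If $k\le k'+1$, any mismatched counter therefore gives (11). If $k\ge k'+2$, use counter 0. Its new value in the first block is at least $k-1$, and its old value in the second is $k'$. Thus $\Delta\ge k-1-k'\ge1$, and (11) follows again.

By (8), the corresponding register has mean at least $\nu$ at the end of the second block. If $k'=k_0$, this already gives $C\Sigma\ge2$.

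Let $k'>k_0$. There are no later counter mismatches. So the block length stays $k'$ until the current stage closes, and the whole next stage has length $k'-1$. That stage is completed because the play is successful. By lemma 1 it has more than

$$M=2^{(h-2)(k'-1)}=\theta^{-2(k'-1)}$$

blocks. Until it ends, each further test of our counter gives a verdict with probability at most $1/M$. Hence, by (8) and (11),

$$\Sigma\ge\nu\sum_{t=0}^{M-1}(1-1/M)^t\ge\tfrac12\nu M\ge\frac{\theta^3}{16}.$$

It follows that $C\Sigma\ge\theta^{2-2k_0}\ge2$.

Suppose now that there is no counter mismatch. All blocks of the first stage then have the same length $K$. Consider the **first** tape mismatch. The preceding blocks describe a true run of the machine, so this mismatch occurs within the first $T=2^{(h-6)K}$ blocks.

Take a mismatched track. The probability that its register has received an earlier verdict is at most $T\,2^{-(h-5)K}\le\frac12$. Distinct strings of length $K$ satisfy $|\psi(w)-\psi(w')|\ge2^{-K}$. By (7), the mean of this register is from then on at least $\frac18 2^{-(h-3)K}$.

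By lemma 1, at least $2^{(h-2)K}-T\ge\frac12 2^{(h-2)K}$ further blocks follow. So $\Sigma\ge2^K/16\ge1$, and $C\Sigma\ge2$. ∎

Without a mismatch, the controller can still make a false claim, or change the length of a stage within the limits (5). We show that he is then unlikely to finish at the right epoch.

**Lemma 3.** *Fix a policy. Let $D$ be the event that the play is not honest. Let $B$ be the event that the play is successful, has no mismatch, has $\pi>1/10$, and is not honest. Then $\Pr(B)\le\Pr(D)/10$.*

*Proof.* As long as there is no mismatch, define the timing errors

$$e_K=n-N,\qquad e_k=n-1-t_k-L_k\quad(k_0-1\le k<K),$$

where $t_k$ is the number of epochs used by the stages of size greater than $k$. By (4) and (5), each completed stage gives

$$e_{k-1}=e_k+k(J_k-J_k')\equiv e_k\pmod{P_k}.\tag{12}$$

A successful play without mismatch has $e_{k_0-1}=0$. By (12), it is honest exactly when all its timing errors are zero. On $B$ there is therefore a $k\ge k_0$ with $e_k\ne0$ and $e_{k-1}=0$. For this $k$, the prime $P_k$ divides $e_k$.

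By lemma 1, on $B$ the stages of size at most $k$ together take at most $k(k+1)2^{(h+2)k}$ epochs. With (3), this shows that $e_k$ is a difference of two numbers in $[0,2^{(h+4)k}]$.

Let $G_k$ be the event that the play reaches the drawing of $P_k$ without rejection or mismatch and has

$$0<|e_k|\le2^{(h+4)k}.$$

Then $G_k\subset D$. Both $G_k$ and the value of $e_k$ are determined before the tosses for $P_k$ are made. On $G_k$, the integer $e_k$ has at most $(h+4)k$ prime divisors. Given the past, the probability that the drawing is completed without mismatch and yields a specified prime is at most $k^{-3}$. Hence, by (3),

$$\Pr(B)\le\sum_{k\ge k_0}\frac{h+4}{k^2}\Pr(G_k)\le\frac{\Pr(D)}{10}.\qquad∎$$

**Theorem 1.** *Let assumption 1 hold. In the model of section 3, for every large $n$, some policy that always plays honestly is optimal for horizon $n$. Moreover,*

$$v_n(x_0)=b_n-2\pi_\infty+o(1).$$

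*Proof.* Take any policy $R$, with the events $D$ and $B$ of lemma 3. By (9), $W\ge-2$ always. A play in $D\setminus B$ is unsuccessful, or has $\pi\le1/10$, or is covered by lemma 2. In each case $W\ge-1/5$. Lemma 3 now gives

$$E(W;D)\ge-\tfrac15\Pr(D)-2\Pr(B)\ge-\tfrac25\Pr(D).\tag{13}$$

Define a policy $R^*$ as follows. It copies $R$ as long as the result is an initial segment of an honest play. When $R$ first departs from this, $R^*$ instead continues honestly, in some fixed way.

Run both policies on the same signals, and let $W^*$ be the expected cost of $R^*$ given its play. Outside $D$ we have $W^*=W$. In an honest play the registers have mean zero and the machine orders at most one charge. Thus

$$W^*\le1-2\pi_n\le-\tfrac45 .$$

Together with (13), this yields $EW-EW^*\ge\frac25\Pr(D)\ge0$. So it suffices to minimize over policies that always play honestly.

Under such a policy the algorithm is run on input $n$, with fresh fair tosses and with bits chosen by the controller. Every strategy for these bits is available. The other signals provide only independent randomization. So the least probability that the charge is ordered is the value of the algorithm, which is $b_n+o(1)$.

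The trials stop the system during the first preparation with probability at most $T\,2^{-(h+1)K}=2^{-7K}$, and $K\to\infty$ with $n$. The final reward contributes $-2\pi_n$. Lemma 1 completes the proof. ∎

Removing the constant $2\pi_\infty$ gives the main theorem.

**Theorem 2.** *Let assumption 1 hold. There is a finite rational model with two signals and an initial state such that:*

(i) *$v_n(x_0)-b_n\to0$ as $n\to\infty$;*

(ii) *every policy has long-run average expected cost zero from every initial distribution;*

(iii) *equation (2) has a bounded solution on $I$ with $g=0$, and under every stationary policy the only recurrent belief in $I$ is an absorbing one. In particular, (H1) and (H2) hold.*

*Proof.* Choose $h$ from $\varepsilon$ as before, and put $\kappa=4\pi_\infty-3\in[0,1]$. By lemma 1, some program prints binary fractions in $[0,1]$ converging to $\kappa$. Let $\kappa_n$ be the last one printed within $\lceil\log_2n\rceil$ steps, or zero if there is none.

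Form a new algorithm that first tosses a coin. On heads it runs the given algorithm. On tails it outputs 1 with probability $\kappa_n$. Its value is $(b_n+\kappa)/2+o(1)$. It satisfies the time and space bounds with the same $\varepsilon$, so we may keep $h$, and hence $\pi_\infty$.

Apply section 3 to the new algorithm. Double all costs, and add 3 to the cost of every action in $i_0$. The model is rational, and theorem 1 gives

$$v_n(x_0)=3+b_n+\kappa-4\pi_\infty+o(1)=b_n+o(1).$$

This proves (i).

For (ii), note that costs arise only at block ends and in the states $i_0,f_1,f_2$. Each of these three states is visited at most once. Fix an integer $l$. In $n$ epochs, at most $n/l$ complete blocks have length greater than $l$. Each complete block of length at most $l$ sends the system to $\dagger$ with probability at least $2^{-(h+1)l}$. Allowing for one block already in progress at the start, the expected total cost of any policy is in absolute value at most a constant times

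$$4+n/l+2^{(h+1)l}.$$

Divide by $n$, let $n\to\infty$, and then let $l\to\infty$.

For (iii), put $v(x)=3x(i_0)+4x(f_2)$. A belief in $I$ that gives mass to $f_1$ or $f_2$ is concentrated on that state and $\dagger$, and (2) is immediate there.

At every other belief in $I$, the expected cost of each action is at least $3x(i_0)$, because register means are nonnegative. The function $v$ vanishes at all successors of such a belief, and "quit" attains the bound. So (2) holds with $g=0$.

Finally, follow any sequence of actions and signals from $x_0$, until the automaton rejects or finishes. The mass outside $\dagger$ decreases strictly at each block end. Between block ends, the probability that the first trial is still running decreases with each letter. An idle epoch changes the state of the automaton. Hence no belief repeats during this time. Afterwards the belief becomes the point mass at $\dagger$ within two epochs. That point mass is therefore the only recurrent belief. ∎

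When $b_n$ is the indicator of the primes, theorem 2 gives

$$\limsup_{n\to\infty}|v_{n+q}(x_0)-v_n(x_0)|=1\qquad\text{for every }q\ge1,$$

since the primes contain no infinite arithmetic progression. Thus $v_n(x_0)-ng$ is bounded but is not asymptotically periodic or almost periodic. When $b_n$ is the parity of $\lfloor\log_2n\rfloor$, even its Cesàro means fail to converge.

Some restriction on the complexity of $(b_n)$ is necessary. To identify it, up to a polynomial change of the horizon, we use a theorem of Goldwasser, Kalai and Rothblum (2015).

**Lemma 4.** *Every language decidable in polynomial time has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. That is, the prover can make the verifier accept a word of the language with probability at least $2/3$, and cannot make it accept any other word with probability above $1/3$.*

**Theorem 3.** *For a sequence $(b_m)$ in $[0,1]$, the following are equivalent.*

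(a) *Rational numbers $b_m'$ with $b_m'-b_m\to0$ can be computed deterministically in time polynomial in $m$.*

(b) *There are a finite rational model, an initial state, a real number $g$ and an integer $r\ge1$ such that*

$$v_{m^r}(x_0)-m^rg-b_m\to0\qquad(m\to\infty).$$

*When (a) holds, the model can be chosen with $g=0$ and with properties (ii) and (iii) of theorem 2.*

*Proof.* Assume (a), and put $l=\lceil\log_2m\rceil$. The pairs $(1^m,j)$ with $1\le j\le2^l$ and $j2^{-l}>b_m'$ form a language decidable in polynomial time.

On input $n$, an algorithm computes $m=\lfloor n^{1/r}\rfloor$ and draws $j$ uniformly from $\{1,\dots,2^l\}$. It runs the verifier of lemma 4 on $(1^m,j)$ a total of $m$ times in succession, with the controller as prover. The unary input is simulated by a counter. The algorithm outputs 0 if a majority of the runs accept, and 1 otherwise. Its value is

$$\Pr(j2^{-l}\le b_m')+o(1)=b_m+o(1).$$

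It uses space $O(\log n)$. Up to powers of $\log n$, its running time is a polynomial in $m$ whose degree does not depend on $r$. For large $r$ the time is therefore $O(n^{1/2})$. Theorem 2 now gives (b) and the last assertion.

Conversely, we show that in a fixed rational model $v_n(x_0)$ can be computed to within $O(1/n)$ in time polynomial in $n$. This is the usual grid approximation; cf. Lovejoy (1991).

For $t\le n$, the function $v_t$ is a minimum of linear functions with coefficients $O(n)$. So it has Lipschitz constant $O(n)$. Carry out (1) on the beliefs whose coordinates are multiples of $n^{-3}$, rounding each posterior to this grid and each value to a multiple of $n^{-2}$. Each iteration adds an error $O(n^{-2})$, and earlier errors are not enlarged. The grid has polynomially many points, because the number of hidden states is fixed.

Now assume (b). Since $(b_m)$ is bounded, $m^{-r}v_{m^{2r}}(x_0)=m^rg+o(1)$. Hence

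$$b_m=v_{m^r}(x_0)-m^{-r}v_{m^{2r}}(x_0)+o(1),$$

and (a) follows. ∎

The same argument with $r=1$ shows that polynomial time is necessary for realizing a sequence at all horizons. Theorem 2 shows that time $O(n^{1-\varepsilon})$ with logarithmic space is sufficient. We have not determined the exact class for $r=1$.

**Remark.** Optimal decisions can be as irregular as optimal costs. Take the model of theorem 2 in which $b_n=1$ if $n+1$ is prime and $b_n=0$ otherwise. Add a new initial state. There "quit" costs $\frac12$ and leads to $\dagger$, while every other action costs nothing and leads to $i_0$. For all large horizons $n$, it is optimal to quit at once exactly when $n$ is prime. The loss from the wrong first decision tends to $\frac12$.
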